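\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Tpre}{\mathcal{T}_{\mathrm{pre}}}
\newcommand{\Tit}{\mathcal{T}_{\mathrm{iter}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{Rescaled Hyperbolic Functions Regression without a Warm Start,\\ under Nearly Optimal Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

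\begin{document}
\maketitle

\begin{abstract}
Rescaled softmax regression is a model problem for the attention unit of large language models. Gao, Song and Yin solve its regularized form by an approximate Newton method. For an $n\times d$ input matrix and a target of constant norm, their proof needs a starting point within inverse-polynomial distance of the solution, relative to the curvature, and squared regularization weights of order $n^4$.

We remove the warm start and determine the necessary amount of regularization up to a logarithmic factor. Under the same norm bounds, squared weights of order $n$ suffice. In fact, the row with the $i$-th largest target needs only order $n/i$, which is $O(\log n)$ on average. Our algorithm converges linearly and inverts a single matrix. For squared weights of order $n/k$ the loss can be nonconvex, and we find a point within $\epsilon$ of the global minimum value in input-sparsity time multiplied by $(k\log(n/\epsilon))^{O(k)}$.

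Conversely, squared weights $o(n/\log n)$ admit no polynomial-time algorithm under the Exponential Time Hypothesis, even with a warm start. Without a bound on the solution, the critical exponent of $n$ is $2$ instead of $1$.
\end{abstract}

\section{Introduction}

An attention unit in a large language model turns a vector of logits into a probability vector by exponentiating and normalizing it. Fitting one such vector to a target $b$ is the softmax regression problem of \cite{dls23}. Gao, Song and Yin \cite{gsy23} moved the normalization factor onto the target and allowed hyperbolic functions in place of the exponential.

\begin{definition}[Regularized rescaled regression \cite{gsy23}]\label{def:problem}
Let $A\in\R^{n\times d}$ have rank $d$, let $b,w\in\R^n$, and let $f\in\{\exp,\cosh,\sinh\}$ act entrywise. The task is to minimize
\begin{align*}
L(x):=0.5\,\|f(Ax)-\langle f(Ax),\one_n\rangle\, b\|_2^2+0.5\,\|\diag(w)Ax\|_2^2
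\end{align*}
over $x\in\R^d$. We write $\lambda:=\min_i w_i^2$.
\end{definition}

For $f=\sinh$ we have $L(0)=0$, so the origin is a solution. From now on $f\in\{\exp,\cosh\}$.

The main theorem of \cite{gsy23} (Theorems 1.3 and F.1 there) assumes $\|A\|,\|b\|_2,\|x^*\|_2\le R$, where $x^*$ is the minimizer. It reaches distance $\epsilon$ from $x^*$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations, each of cost $\wt O(\nnz(A)+d^\omega)$. We know of no later improvement for this objective. The theorem rests on two further hypotheses, in which $l>0$ is a lower bound on the curvature.
\begin{itemize}
\item \emph{A warm start:} $\|x_0-x^*\|_2\le 0.1\,l/M$, where $M=n^4\exp(20R^2)$.
\item \emph{Heavy regularization:} the proof invokes Lemma C.4 of \cite{gsy23}, which requires $w_i^2\ge 10R_0^4+l/\sigma_{\min}(A)^2$. Here $R_0$ bounds, among other things, the norms of $f(Ax^*)$ and of the residual. This forces $\lambda=\Omega(n^2)$ always, and $\lambda=\Omega(n^4)$ when $\|b\|_2=\Omega(1)$ (Claim~\ref{cla:source}).
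\end{itemize}
The statement of Theorem F.1 in \cite{gsy23} has the constant $100$ in place of $10R_0^4$. In that form it is false (Remark~\ref{rem:printed}), so we compare with the condition that its proof uses.

Weights of this size pin the solution close to the origin. This raises the following question.
\begin{center}
\emph{How little regularization suffices to solve rescaled regression in input-sparsity time,\\ and is a warm start needed?}
\end{center}

\paragraph{Our contributions.} For constant $R$, our answers are as follows.
\begin{itemize}
\item No warm start is needed, and the squared weights can be reduced from order $n^4$ to order $n$. The $d^\omega$ cost is paid only once.
\item For $\lambda\ge n/k$, all nonconvexity lies in $O(k)$ known logits. This gives a global algorithm that runs in nearly input-sparsity time for every constant $k$.
\item The order $n$ is optimal up to a factor of about $\log n$, assuming the Exponential Time Hypothesis (ETH).
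\end{itemize}

\subsection{Our Results}

Throughout, the rows are sorted so that
\begin{align*}
b_1\ge b_2\ge\dots\ge b_n.
\end{align*}
The algorithms receive a number $\rho\ge0$ that bounds the optimal logits: $\|Ax^*\|_\infty\le\rho$. The norm bounds of \cite{gsy23} give this with $\rho=R^2$. We fix $\epsilon,\delta\in(0,0.1)$ and put
\begin{align*}
\Tpre:=(\nnz(A)+n+d^\omega)\poly(\log(n/\delta)),\qquad \Tit:=\nnz(A)+n+d^2.
\end{align*}
As in \cite{gsy23}, upper bounds count operations on real numbers, including evaluations of elementary functions. Hardness results are in the Turing model.

\begin{theorem}[Main result]\label{thm:main}
Let $b\in\R^n$ be arbitrary. Suppose that $L$ has a global minimizer $x^*$ with $\|Ax^*\|_\infty\le\rho$, and that
\begin{align*}
w_i^2\ge 6e^{2\rho}\,n/i\qquad\text{for all } i\in[n].
\end{align*}
Algorithm~\ref{alg:main} starts at the origin, spends $O(\Tpre)$ time once, and then performs
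\begin{align*}
O\Big(\kappa\log\Big(2+\frac{ne^{\rho}}{\sigma_{\min}(A)\,\epsilon}\Big)\Big)
\end{align*}
iterations of cost $O(\Tit)$, where $\kappa\le\min\{e^{4\rho},\,1+e^{2\rho}n(\|b\|_2^2+\|b\|_2)/\lambda\}$. With probability at least $1-\delta$, its output satisfies $\|\wt x-x^*\|_2\le\epsilon$.
\end{theorem}

Every instance that meets the weight condition of \cite{gsy23} meets these hypotheses with $\rho=0.2$ and $\kappa<3$, whatever $R$ is (Claim~\ref{cla:source}). On those instances, the cold start changes only the argument of the logarithm. The next theorem allows arbitrary nonzero weights. The minimizer need not be unique in this range, so the guarantee is on the loss.

\begin{theorem}[Arbitrary weights]\label{thm:general}
Suppose that $\lambda>0$ and that $L$ has a global minimizer $x^*$ with $\|Ax^*\|_\infty\le\rho$. Let $k:=\lceil e^{2\rho}n/\lambda\rceil$ and $\Lambda:=\ln(ne^\rho(2+\|b\|_2)/\epsilon)$. Algorithm~\ref{alg:general} runs in time
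\begin{align*}
O(\Tpre)+\Tit\cdot(ke^\rho\Lambda)^{O(k)}.
\end{align*}
With probability at least $1-\delta$, its output satisfies $L(\wt x)\le L(x^*)+\epsilon$.
\end{theorem}

For constant $R$, this is $(\nnz(A)+n+d^\omega)\poly(\log(n/(\epsilon\delta)))$ whenever $\lambda=\Omega(n)$. At inverse-polynomial accuracy, it is polynomial whenever $\lambda=\Omega(n\log\log n/\log n)$. The latter range is optimal up to the factor $\log\log n$.

\begin{theorem}[Hardness, even with a warm start]\label{thm:hard}
Fix $f\in\{\exp,\cosh\}$. For every $C\ge1$ there is a $C'$ with the following property. Consider rational instances with $\|A\|\le4$, $\sigma_{\min}(A)\ge3$ and $\|b\|_2\le1$, all of whose global minimizers lie within distance $n^{-C}$ of the origin. Finding $\wt x$ with $L(\wt x)\le\min L+n^{-C'}$
\begin{itemize}
\item is NP-hard on instances with $\lambda\ge n^{1-\eta}$, for every fixed $\eta>0$;
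\item has no polynomial-time algorithm on instances with $\lambda\ge\lambda_0(n)$, for any polynomial-time computable $\lambda_0(n)=o(n/\log n)$, unless ETH fails.
\end{itemize}
The same holds for finding a point within distance $n^{-C'}$ of a global minimizer.
\end{theorem}

Finally, we drop every bound on $A$ and $x^*$.

\begin{theorem}[No bound on the solution]\label{thm:free}
Let $n\ge2$, $R\ge1$ and $\|b\|_2\le R$.
\begin{itemize}
\item Part 1. If $\lambda\ge64R^2n^2/\ln^2n$, then Theorem~\ref{thm:main} applies with $\rho=\frac14\ln n$ and $\kappa\le2$.
\item Part 2. For every fixed $\eta>0$ and either choice of $f$, approximating $\min L$ within additive error $1$ is NP-hard on instances with $\|b\|_2\le1$ and $\lambda\ge n^{2-\eta}$.
\end{itemize}
\end{theorem}

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} sets up notation and tools, and Section~\ref{sec:tech} outlines the ideas. Section~\ref{sec:hessian} states the Hessian bounds, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

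\section{Related Work}\label{sec:related}

\paragraph{Regression problems from attention.} Exponential regression \cite{lsz23}, softmax regression \cite{dls23} and rescaled regression \cite{gsy23} were analyzed by a common scheme. The weights dominate a norm bound on the Hessian, and a sampled Newton method converges from a nearby point. The closest work to ours is \cite{gsy23}. We take from it the objective, the derivative formulas and the use of row sampling.

\paragraph{Optimization and convergence.} Global rates for Newton-type methods are known for convex losses with stable Hessians or generalized self-concordance \cite{ksj18,mbr19,abs21,env25}. They do not apply directly here, because our hypotheses give convexity at most on a box of logits. To work with that box we use Robinson's normal map \cite{rob92}. Its monotonicity was studied by Zhao and Li \cite{zl01}, and Lemma~\ref{lem:monotone} is an estimate of that type.

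\paragraph{Nonconvex problems.} Vavasis \cite{vav92} minimized quadratic programs with few negative eigenvalues by subdividing the nonconvex directions. We combine that idea with a Moreau envelope \cite{mor65} in a few coordinates and with Chebyshev interpolation. Hiding a hard problem in the quartic terms at a degenerate stationary point goes back to Murty and Kabadi \cite{mk87}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, $e_i$ for a standard basis vector, and $\|\cdot\|$ for the spectral norm. For $S\succ0$, let $\|x\|_S:=\|S^{1/2}x\|_2$. The number of nonzero entries of $A$ is $\nnz(A)$, its least singular value is $\sigma_{\min}(A)$, and $d\times d$ matrices can be multiplied in time $O(d^\omega)$.

\subsection{General Functions: Definitions}

We work with the logits $z=Ax$.

\begin{definition}
Let $W:=\diag(w)$ and $P:=I_n-b\one_n^\top$. For $z\in\R^n$, put $u:=f(z)$, $v:=f'(z)$, $\alpha:=\langle u,\one_n\rangle$, $c:=Pu$ and $g:=P^\top c$. Let $F(z):=0.5\|c\|_2^2+0.5\|Wz\|_2^2$, so that $L(x)=F(Ax)$.
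\end{definition}

Since $f''=f$, we have
\begin{align}
g_i&=c_i-\langle b,c\rangle=u_i-\alpha b_i-\langle b,u\rangle+\alpha\|b\|_2^2,\label{eq:g}\\
\nabla F(z)&=v\circ g+W^2z,\label{eq:grad}\\
\nabla^2F(z)&=\diag(v)P^\top P\diag(v)+\diag(u\circ g)+W^2.\label{eq:hess}
\end{align}
In particular, $\nabla F$ can be evaluated in $O(n)$ time. The function $F$ extends to an entire function on $\CC^n$. These formulas remain valid there, with $\langle\cdot,\cdot\rangle$ bilinear.

\begin{definition}[Harmonic weights]\label{def:harmonic}
Given $\rho\ge0$, let $\B_\rho:=[-\rho,\rho]^n$, $U:=e^\rho$ and $N:=nU^2$. We call $w$ \emph{$\rho$-harmonic} if $w_i^2\ge6N/i$ for all $i\in[n]$. We define
\begin{align*}
s_i:=\|b\|_2^2+|b_i|,\qquad D_i:=w_i^2+nU^{-2}s_i,\qquad \kappa:=\max_i\frac{w_i^2+Ns_i}{D_i},
\end{align*}
and set $D:=\diag(D_1,\dots,D_n)$, $D_{\min}:=\min_iD_i$ and $S:=A^\top DA$.
\end{definition}

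Both bounds on $\kappa$ in Theorem~\ref{thm:main} are immediate from this definition.

\subsection{Basic Tools}

\begin{fact}[Row sampling \cite{clm15}; see also Lemma 6.4 of \cite{gsy23}]\label{fac:sample}
Given $A$ and a positive diagonal matrix $D$, one can compute in time $O(\Tpre)$ a diagonal matrix $\wt D$ with $O(d\log(n/\delta))$ nonzero entries such that, with probability at least $1-\delta$,
\begin{align*}
\tfrac12A^\top DA\preceq\wt S:=A^\top\wt DA\preceq2A^\top DA.
\end{align*}
The matrix $\wt S$ can be formed and inverted within the same time.
\end{fact}

\begin{fact}[Theorem 1.1 of \cite{ren92}]\label{fac:renegar}
Solvability of a system of $s$ polynomial inequalities of degree at most $\Delta$ in $m$ real variables, where $\Delta\ge2$, can be decided with $(s\Delta)^{O(m)}$ arithmetic operations and comparisons.
\end{fact}

\begin{fact}[\cite{riv74}]\label{fac:cheb}
Interpolation at the $p+1$ Chebyshev nodes of an interval has Lebesgue constant at most $1+\frac2\pi\ln(p+1)\le p+1$. Hence the tensor-product interpolant on an $m$-dimensional cube is bounded on that cube by $(p+1)^m$ times the largest absolute data value.
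\end{fact}

\section{Technique Overview}\label{sec:tech}

\paragraph{Negative curvature decays harmonically.} In Eq.~\eqref{eq:hess}, only $\diag(u\circ g)$ can be negative. The analysis of \cite{gsy23} bounds every term in absolute value. We keep the positive term $\alpha\|b\|_2^2$ of Eq.~\eqref{eq:g} and set it against $-\alpha b_i$. Sorting gives $b_i\le\|b\|_2/\sqrt i$, and completing the square gives $u_ig_i\ge-3N/i$ for every $b$.

\paragraph{One preconditioner.} With harmonic weights, $\nabla^2F$ is comparable to the fixed diagonal matrix $D$ throughout $\B_\rho$. The iterates may leave this box, and projecting $x$ back would be a quadratic program. We instead clip the logits before evaluating the gradient, and add a restoring force. The resulting vector field is strongly monotone on all of $\R^n$.

\paragraph{Few nonconvex logits.} If $\lambda\ge N/k$, only the first $O(k)$ weights are too small. We supply the missing curvature by a quadratic centered at a guess $y$ for these logits. Near the correct guess, the optimal value of the convexified problem is holomorphic in $y$. It is therefore approximated by a polynomial of degree logarithmic in $1/\epsilon$, in only $O(k)$ variables.

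\paragraph{Hardness.} We reverse this picture. A target spread over $2d$ rows can cancel weights of order $n/d$ in $d$ directions at once. What remains has $2^d$ shallow wells next to the origin, and a small perturbation makes the deepest well a maximum cut.

\section{Properties of Hessian}\label{sec:hessian}

The two lemmas of this section are proved in Appendix~\ref{app:hessian}.

\subsection{Hessian is Positive Definite}

\begin{lemma}\label{lem:lower}
For every $b\in\R^n$, $z\in\B_\rho$ and $i\in[n]$,
\begin{align*}
u_ig_i\ge\tfrac14nU^{-2}s_i-3N/i.
\end{align*}
If $w$ is $\rho$-harmonic, then $\nabla^2F(z)\succeq D/4$ on $\B_\rho$.
\end{lemma}

The profile $N/i$ has the right order. Take $f=\exp$ and $z=\rho\one_n$, and let $b$ equal $1/(2i)$ in its first $i$ entries and $0$ elsewhere. Then Eq.~\eqref{eq:hess} gives $(\nabla^2F)_{ii}\le w_i^2+1.5U^2-N/(4i)$.

\subsection{Hessian is Bounded}

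We allow complex arguments, for use in Section~\ref{sub:general}.

\begin{lemma}\label{lem:upper}
If $w$ is $\rho$-harmonic and $z\in\CC^n$ has real part in $\B_\rho$, then $\|D^{-1/2}\nabla^2F(z)D^{-1/2}\|\le4\kappa$.
\end{lemma}

\section{Regression Algorithm}\label{sec:alg}

\subsection{Harmonic Weights and the Update Rule}

Let $\pi:\R^n\to\B_\rho$ clip each coordinate to $[-\rho,\rho]$, and define the normal map
\begin{align*}
G(z):=\nabla F(\pi(z))+4\kappa D(z-\pi(z)).
\end{align*}
We include a linear term $\ell\in\R^n$, which is needed only in Section~\ref{sub:general}. The update rule is
\begin{align}\label{eq:update}
x_{t+1}=x_t-\frac1{16\kappa}\,\wt S^{-1}A^\top\big(G(Ax_t)-\ell\big).
\end{align}
Once $\wt S^{-1}$ is known, a step costs $O(\Tit)$.

\begin{algorithm}[ht]
\caption{Rescaled regression with harmonic weights}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $D$ and $\kappa$ (Definition~\ref{def:harmonic}) and $\wt S^{-1}$ (Fact~\ref{fac:sample}).
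\State $T\gets\lceil256\kappa\ln(2+4\sqrt N/(\sigma_{\min}(A)\epsilon))\rceil$ \Comment{A lower bound on $\sigma_{\min}(A)$ may be used}
\State Starting from $x_0=0$, perform $T$ steps of Eq.~\eqref{eq:update} with $\ell=0$.
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Shrinking from any point; proof in Appendix~\ref{app:convergence}]\label{lem:shrink}
Suppose that
\begin{itemize}
\item $w$ is $\rho$-harmonic and $S/2\preceq\wt S\preceq2S$;
\item $\bar x\in\R^d$ satisfies $A\bar x\in\B_\rho$ and $A^\top(\nabla F(A\bar x)-\ell)=0$.
\end{itemize}
Then for every $x_0\in\R^d$ and $T\ge0$,
\begin{align*}
\|x_T-\bar x\|_S\le2e^{-T/(256\kappa)}\|x_0-\bar x\|_S.
\end{align*}
\end{lemma}

\subsection{Arbitrary Weights}\label{sub:general}

Assume the hypotheses of Theorem~\ref{thm:general}. Here we use the larger box $\B_{\rho+1}$, so $U=e^{\rho+1}$ and $N=nU^2$. Define
\begin{align*}
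\mu_i:=\max\{0,6N/i-w_i^2\},\quad \wh w_i^2:=w_i^2+\mu_i,\quad K:=45k,\quad m:=\min\{n,K\},\quad \Gamma:=6Nn.
\end{align*}
Since $6e^2<45$, we have $6N\le K\lambda$. Therefore
\begin{align}\label{eq:mu}
\mu_i=0\ \text{ for } i>m,\qquad \sum_i\mu_i\le6Nm\le\min\{K^2\lambda,\Gamma\}.
\end{align}

The weights $\wh w$ are $(\rho+1)$-harmonic. Let $\wh F$ be $F$ with $w$ replaced by $\wh w$. Wherever Theorem~\ref{thm:general} is concerned, $D,S,\kappa,G$ and Eq.~\eqref{eq:update} refer to $\wh w$, $\wh F$ and $\rho+1$. For $y\in\R^m$, let $\ell_y:=(\mu_1y_1,\dots,\mu_my_m,0,\dots,0)\in\R^n$ and
\begin{align*}
L_y(x):=L(x)+0.5\sum_{i\le m}\mu_i((Ax)_i-y_i)^2=\wh F(Ax)-\langle\ell_y,Ax\rangle+0.5\sum_{i\le m}\mu_iy_i^2.
\end{align*}

Put $r:=1/(512K\kappa)$ and $\epsilon':=\epsilon/5$. Let $p$ be the least positive integer with $3(p+1)^m\Gamma2^{-p}\le\epsilon'$, so that $p=O(m\log(m+1)+\Lambda)$. Let $\wt x(y)$ be the result of $\lceil C_0\kappa(p+\Lambda)\rceil$ steps of Eq.~\eqref{eq:update} from the origin with $\ell=\ell_y$, where $C_0$ is a large absolute constant.

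\begin{algorithm}[ht]
\caption{Rescaled regression with arbitrary weights}\label{alg:general}
\begin{algorithmic}[1]
\State Compute $\wt S^{-1}$. Cover $[-\rho,\rho]^m$ by at most $(1+2\rho/r)^m$ closed cubes of side $r/2$.
\For{each cube $\mathcal C$}
\State Interpolate $y\mapsto L_y(\wt x(y))$ on the $(p+1)^m$ Chebyshev points of $\mathcal C$, giving a polynomial $q$.
\State Bisect $[-1,L(0)+1]$ down to length $\epsilon'$ to locate $\min_{\mathcal C}q$. Let $h$ be the upper endpoint.
\State Halve $\mathcal C$ along a longest side until all sides are at most $\epsilon'/\Gamma$, each time keeping a half that meets $\{q\le h\}$ (either half if neither does).
\State Let $\wh y$ be the center of the last box, and record $\wt x(\wh y)$.
\EndFor
\State \Return the recorded point with the smallest value of $L$
\end{algorithmic}
\end{algorithm}

The tests in both bisections use Fact~\ref{fac:renegar}. Appendix~\ref{app:envelope} analyzes the cube that contains the optimal logits.

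\section{Conclusion}\label{sec:conclusion}

The regularization needed to make rescaled regression tractable is $n^{1+o(1)}$ when the optimal logits are bounded, and $n^{2+o(1)}$ when they are not. A warm start does not change the first exponent. Two gaps remain for bounded logits. For polynomial time at inverse-polynomial accuracy, our bounds differ by a factor $\log\log n$. For nearly input-sparsity time, they differ by a factor $\log n$. We have not determined the optimal dependence on $\rho$.

\appendix

\paragraph{Roadmap of the appendices.} Appendix~\ref{app:hessian} bounds the Hessian, Appendix~\ref{app:convergence} analyzes the update rule, and Appendix~\ref{app:envelope} treats the convexified problem. Appendix~\ref{app:hard} constructs the hard instances. Appendix~\ref{app:main} assembles the four theorems.

\section{General Function: Hessian Bounds}\label{app:hessian}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
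On $\B_\rho$ we have $1/U\le u_i\le U$. Hence $n/U\le\alpha\le nU$ and $\|u\|_2^2\le U\alpha$. Let $b_i^+:=\max\{b_i,0\}$. Since the entries of $b$ are sorted, $b_i^+\le\|b\|_2/\sqrt i$.

Put $X:=\sqrt\alpha\,\|b\|_2$ and $Y:=\sqrt{nU/i}$. Then
\begin{align*}
2\alpha b_i^+\le2X\sqrt{\alpha/i}\le2XY,\qquad \langle b,u\rangle\le X\sqrt U\le XY.
\end{align*}
Therefore
\begin{align*}
g_i\ge\alpha|b_i|+X^2-3XY\ge\alpha|b_i|+\tfrac14X^2-3Y^2\ge\tfrac14\alpha s_i-3nU/i,
\end{align*}
where the first step uses Eq.~\eqref{eq:g}, $u_i>0$ and $-b_i=|b_i|-2b_i^+$, the second uses $\frac34(X-2Y)^2\ge0$, and the third uses the definition of $s_i$.

Multiplying by $u_i$ and using $u_i\alpha\ge nU^{-2}$ and $u_i\le U$ proves the first assertion. The first matrix in Eq.~\eqref{eq:hess} is positive semidefinite, and harmonic weights satisfy $3N/i\le w_i^2/2$. Thus
\begin{align*}
\nabla^2F(z)\succeq\diag\big(\tfrac12w_i^2+\tfrac14nU^{-2}s_i\big)\succeq D/4.
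\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We have $|u_i|,|v_i|\le U$, $|\alpha|\le nU$, and
\begin{align*}
|\langle b,u\rangle|\le U\sqrt n\|b\|_2\le0.5U(1+n\|b\|_2^2).
\end{align*}
Eq.~\eqref{eq:g} gives $|u_ig_i|\le1.5U^2+1.5Ns_i$. Harmonic weights satisfy $U^2\le w_i^2/6$, so
\begin{align*}
|u_ig_i+w_i^2|\le1.5(w_i^2+Ns_i)\le1.5\kappa D_i.
\end{align*}
The first matrix in Eq.~\eqref{eq:hess} has norm at most
\begin{align*}
U^2(1+\sqrt n\|b\|_2)^2\le2U^2+2N\|b\|_2^2\le2\kappa D_{\min}.
\end{align*}
After scaling by $D^{-1/2}$ on both sides, the two contributions total at most $3.5\kappa$.
\end{proof}

\section{Convergence from Any Point}\label{app:convergence}

\begin{lemma}\label{lem:monotone}
If $w$ is $\rho$-harmonic, then for all $z,z'\in\R^n$,
\begin{align*}
\langle G(z)-G(z'),z-z'\rangle\ge\frac18\|z-z'\|_D^2+\frac1{16\kappa}\|G(z)-G(z')\|_{D^{-1}}^2.
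\end{align*}
\end{lemma}
\begin{proof}
Let $a:=D^{1/2}(\pi(z)-\pi(z'))$ and $e:=D^{1/2}(z-z')-a$. Both $\pi$ and $\mathrm{id}-\pi$ act coordinatewise and are nondecreasing, so $\langle a,e\rangle\ge0$.

Let $J$ be the average of $D^{-1/2}\nabla^2F\,D^{-1/2}$ over the segment from $\pi(z')$ to $\pi(z)$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $I/4\preceq J\preceq4\kappa I$. Also $D^{-1/2}(G(z)-G(z'))=Ja+4\kappa e$. Hence
\begin{align*}
\langle Ja+4\kappa e,a+e\rangle
&\ge a^\top Ja+a^\top Je+4\kappa\|e\|_2^2\\
&\ge\tfrac12(a+e)^\top J(a+e)+\tfrac12a^\top Ja+2\kappa\|e\|_2^2\\
&\ge\tfrac18\|a+e\|_2^2+\tfrac1{8\kappa}\big(\|Ja\|_2^2+\|4\kappa e\|_2^2\big)\\
&\ge\tfrac18\|a+e\|_2^2+\tfrac1{16\kappa}\|Ja+4\kappa e\|_2^2,
\end{align*}
where the first step uses $\langle a,e\rangle\ge0$, the second uses $J\preceq4\kappa I$, the third uses $J\succeq I/4$ and $J^2\preceq4\kappa J$, and the last uses the parallelogram law.
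\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $\eta:=1/(16\kappa)$, $\Delta_t:=x_t-\bar x$ and $\zeta:=G(Ax_t)-G(A\bar x)$. Since $G(A\bar x)=\nabla F(A\bar x)$, we have $\Delta_{t+1}=\Delta_t-\eta\wt S^{-1}A^\top\zeta$. The matrix $D^{1/2}AS^{-1}A^\top D^{1/2}$ is an orthogonal projection, so $A\wt S^{-1}A^\top\preceq2D^{-1}$. Thus
\begin{align*}
\|\Delta_{t+1}\|_{\wt S}^2
&\le\|\Delta_t\|_{\wt S}^2-2\eta\langle\zeta,A\Delta_t\rangle+2\eta^2\|\zeta\|_{D^{-1}}^2\\
&\le\|\Delta_t\|_{\wt S}^2-\frac\eta4\|\Delta_t\|_S^2
\le\Big(1-\frac1{128\kappa}\Big)\|\Delta_t\|_{\wt S}^2,
\end{align*}
where the second step is Lemma~\ref{lem:monotone} and the last uses $S\succeq\wt S/2$. Iterate, and convert both ends to the $S$-norm.
\end{proof}

The next claim bounds the distance from the origin to the solution.

\begin{claim}\label{cla:initial}
If $x^*$ is a global minimizer and $z^*:=Ax^*$ satisfies $\|z^*\|_\infty\le U$, then
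\begin{align*}
\sum_i(w_i^2+nU^{-2}s_i)(z_i^*)^2\le4n(1+n\|b\|_2^2).
\end{align*}
\end{claim}
\begin{proof}
By optimality, $\|Wz^*\|_2^2\le2L(0)=\|\one_n-nb\|_2^2\le2n(1+n\|b\|_2^2)$. The rest of the sum is at most $n\sum_is_i\le n(n\|b\|_2^2+\sqrt n\|b\|_2)\le1.5n(1+n\|b\|_2^2)$.
\end{proof}

\section{The Convexified Problem}\label{app:envelope}

We use the notation of Section~\ref{sub:general} and assume $S/2\preceq\wt S\preceq2S$. Let $z^*:=Ax^*$, $y^*:=(z_1^*,\dots,z_m^*)$ and $\Omega:=\{y\in\CC^m:\|y-y^*\|_\infty<r\}$.

\subsection{The Optimal Value is Holomorphic}

\begin{lemma}\label{lem:holo}
There is a holomorphic map $x:\Omega\to\CC^d$, real at real points, such that the following hold for $y,y'\in\Omega$.
\begin{itemize}
\item Part 1. $\nabla L_y(x(y))=0$ and $x(y^*)=x^*$.
\item Part 2. $\|Ax(y)-z^*\|_\infty\le1/64$ and $\|x(y)-x^*\|_S\le\sqrt\Gamma$.
\item Part 3. The function $\psi(y):=L_y(x(y))$ satisfies $\psi(y^*)=L(x^*)$ and $|\psi(y)-\psi(y')|\le\Gamma\|y-y'\|_\infty$.
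\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Parts 1 and 2.} Use the variable $\xi:=S^{1/2}(x-x^*)$ and write $\Phi_y(\xi):=L_y(x)$. The matrix $Q:=D^{1/2}AS^{-1/2}$ has orthonormal columns, and $Ax=z^*+D^{-1/2}Q\xi$. Let
\begin{align*}
\theta:=1/(64\kappa)=8Kr,\qquad \Xi:=\{\xi\in\CC^d:\|\xi\|_2\le\theta\sqrt{D_{\min}}\}.
\end{align*}
For $\xi\in\Xi$ we have $\|Ax-z^*\|_\infty\le\theta\le1/64$.

The Hessian $J(\xi)=Q^\top D^{-1/2}\nabla^2\wh F(Ax)D^{-1/2}Q$ of $\Phi_y$ does not depend on $y$. By Lemma~\ref{lem:lower}, $\|J(0)^{-1}\|\le4$. Fix $\xi\in\Xi$. For complex $\zeta$ with $|\zeta|\le1$, the logits at $\zeta\xi/\theta$ are within $1$ of $z^*$ in every coordinate. Lemma~\ref{lem:upper} then gives $\|J(\zeta\xi/\theta)-J(0)\|\le8\kappa$. The Schwarz lemma at $\zeta=\theta$ yields
\begin{align*}
\|J(\xi)-J(0)\|\le8\kappa\theta=1/8.
\end{align*}
So $\mathcal N_y(\xi):=\xi-J(0)^{-1}\nabla\Phi_y(\xi)$ is $\frac12$-Lipschitz on $\Xi$.

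Since $\nabla\Phi_{y^*}(0)=0$, we have $\nabla\Phi_y(0)=-Q^\top D^{-1/2}(\ell_y-\ell_{y^*})$. Using $\mu_i\le D_i$, Eq.~\eqref{eq:mu} and $\lambda\le D_{\min}$, we get
\begin{align*}
\|\mathcal N_y(0)\|_2\le4r\Big(\sum_i\mu_i\Big)^{1/2}\le\tfrac12\min\{\theta\sqrt{D_{\min}},\sqrt\Gamma\}.
\end{align*}
Hence $\mathcal N_y$ is a contraction of $\Xi$ into itself. Its fixed point $\xi(y)$ has norm at most $2\|\mathcal N_y(0)\|_2$, and $\xi(y^*)=0$. The iterates of $\mathcal N_y$ from $0$ are holomorphic in $y$, are real for real $y$, and converge uniformly on $\Omega$. So $\xi(y)$ is holomorphic and real at real points. Take $x(y):=x^*+S^{-1/2}\xi(y)$.

{\bf Proof of Part 3.} By Part 1, $\psi(y^*)=L(x^*)$ and $\partial\psi/\partial y_i=\mu_i(y_i-(Ax(y))_i)$. This derivative has modulus at most $\mu_i(r+\theta)\le\mu_i$. Now use Eq.~\eqref{eq:mu} and the convexity of $\Omega$.
\end{proof}

\subsection{Polynomial Approximation}

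\begin{lemma}\label{lem:interp}
Let $\mathcal C$ be a cube of Algorithm~\ref{alg:general} that contains $y^*$, and let $q$ be its polynomial. For all $y\in\mathcal C$:
\begin{itemize}
\item Part 1. $|L_y(\wt x(y))-\psi(y)|\le2^{-p}\le\epsilon'$.
\item Part 2. $|q(y)-\psi(y)|\le\epsilon'$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Note that $\mathcal C\subset\Omega$. Claim~\ref{cla:initial} and Eq.~\eqref{eq:mu} give
\begin{align*}
\|x^*\|_S^2\le4n(1+n\|b\|_2^2)+\Gamma\rho^2.
\end{align*}
By Lemma~\ref{lem:holo}, $\|x(y)\|_S\le e^{O(\Lambda)}$. Also $\kappa\le e^{4\rho+4}\le e^{O(\Lambda)}$. Apply Lemma~\ref{lem:shrink} to $\wh F$ with $\bar x=x(y)$. For large $C_0$, it gives $\|\wt x(y)-x(y)\|_S^2\le2^{-p}/(2\kappa)$.

Since $D_{\min}\ge6$, both $Ax(y)$ and $A\wt x(y)$ lie in $\B_{\rho+1}$. So $0\preceq\nabla^2L_y\preceq4\kappa S$ on the segment between $x(y)$ and $\wt x(y)$. Taylor's theorem at the stationary point $x(y)$ finishes this part.

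{\bf Proof of Part 2.} Let $y^0$ be the center of $\mathcal C$, and let $q_0$ be the Taylor polynomial of $\psi$ at $y^0$ of total degree $p$. For $y\in\mathcal C$ and $|\zeta|\le2$, the point $y^0+\zeta(y-y^0)$ is within $3r/4$ of $y^*$. Hence $\zeta\mapsto\psi(y^0+\zeta(y-y^0))-\psi(y^0)$ is holomorphic near this disc and bounded by $\Gamma$ on it. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $\Gamma2^{-j}$. Thus $|\psi-q_0|\le\Gamma2^{-p}$ on $\mathcal C$.

By Part 1, the interpolation data differ from the values of $q_0$ by at most $2\Gamma2^{-p}$. Interpolation reproduces $q_0$, so Fact~\ref{fac:cheb} gives $|q-q_0|\le2(p+1)^m\Gamma2^{-p}$ on $\mathcal C$. The two errors total at most $\epsilon'$ by the choice of $p$.
\end{proof}

\section{Hard Instances}\label{app:hard}

In this appendix the rows are listed in any convenient order, and $f$ is either $\exp$ or $\cosh$.

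\subsection{Minimizers Next to the Origin}

\begin{lemma}\label{lem:maxcut}
For every $C\ge1$ there is a $C'$ such that the following holds. Given a graph $([d],E)$ and an integer $n\ge10^5d^2$, one can construct in time $\poly(n)$ a rational instance with $n$ rows such that:
\begin{itemize}
\item Part 1. $3\le\sigma_{\min}(A)\le\|A\|\le4$, $\|b\|_2\le1$, and $w_i^2=\lambda\ge n/(400d)$ for all $i$.
\item Part 2. $\nabla L(0)=0$, and every global minimizer satisfies $0<\|x^*\|_2\le n^{-C}$.
\item Part 3. If $L(\wt x)\le\min L+n^{-C'}$, or if $\wt x$ is within $n^{-C'}$ of a global minimizer, then the signs of $\wt x$ define a maximum cut.
\end{itemize}
\end{lemma}
\begin{proof}
Let $t:=n^{-C_1}$, where the integer $C_1$ is sufficiently large in terms of $C$. We write $O^*(\cdot)$ to hide factors $n^{O(1)}$ whose exponent is absolute, and in particular independent of $C_1$.

{\bf Construction and proof of Part 1.} The rows of $A$, with their entries of $b$, are:
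\begin{itemize}
\item for each vertex $j$, the two rows $\pm e_j^\top$, with target $1/(20d)$;
\item for each vertex $j$, the two rows $\pm2e_j^\top$, with target $0$;
\item for each edge $\{i,j\}$, the two rows $\pm t^3(e_i+e_j)^\top$, with target $0$;
\item zero rows with target $0$, up to a total of $n$.
\end{itemize}
Then $10I\preceq A^\top A\preceq(10+4dt^6)I$, $\langle b,\one_n\rangle=0.1$ and $\|b\|_2^2=1/(200d)$.

Let $\chi:=1$ if $f=\exp$ and $\chi:=0$ if $f=\cosh$. Put $\gamma:=n/(200d)\ge500$ and $a:=\gamma+0.9+\chi$. By bisection, choose a common rational weight with $O(\log(n/t))$ bits whose square $\lambda$ satisfies
\begin{align*}
\tau:=5(2\gamma-a-\lambda)\in[t^4,2t^4].
\end{align*}
Then $\lambda\ge\gamma-2\ge n/(400d)$, which proves Part 1. Also $L$ is coercive, so it has a global minimizer.

{\bf An exact formula.} Let $z:=Ax$ and $h:=\cosh(z)-\one_n\ge0$, so that $u=\one_n+h+\chi\sinh(z)$. The nonzero rows come in opposite pairs with equal targets. Hence $P\sinh(z)=\sinh(z)$, and this vector is orthogonal to $P(\one_n+h)$. Since $\sinh^2(z_i)=2h_i+h_i^2$,
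\begin{align*}
L(x)-L(0)=\langle P^\top P\one_n+\chi\one_n,h\rangle+\tfrac\lambda2\|z\|_2^2+\tfrac12\|Ph\|_2^2+\tfrac\chi2\|h\|_2^2.
\end{align*}
By Eq.~\eqref{eq:g}, the vector $P^\top P\one_n+\chi\one_n$ equals $a-10\gamma$ on rows of the first kind and $a$ on all others. Therefore
\begin{align}\label{eq:exact}
L(x)-L(0)=\sum_j\phi_1(x_j)+\sum_{\{i,j\}\in E}\phi_2(t^3(x_i+x_j))+\tfrac12\|Ph\|_2^2+\tfrac\chi2\|h\|_2^2,
\end{align}
where
\begin{align*}
\phi_1(s)&:=2(a-10\gamma)(\cosh s-1)+2a(\cosh2s-1)+5\lambda s^2,\\
\phi_2(s)&:=2a(\cosh s-1)+\lambda s^2\ge0.
\end{align*}
In particular $L$ is even, so $\nabla L(0)=0$.

The coefficient of $s^2$ in $\phi_1$ is $-\tau$. For $j\ge2$, the coefficient of $s^{2j}$ is $2((4^j+1)a-10\gamma)/(2j)!>0$. For $j=2$ it equals $a_4:=(17a-10\gamma)/12\ge1$. So for all $x\in\R^d$ we have $L(x)-L(0)\ge-\tau\|x\|_2^2+\|x\|_2^4/d$, and hence
\begin{align}\label{eq:local}
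L(x)\le L(0)\quad\Longrightarrow\quad\|x\|_2^2\le d\tau\le n^{-2C}.
\end{align}

{\bf Expansion near the origin.} For $y\in\R^d$, let $\bar h(y)\in\R^n$ have entries $y_j/2$ on the rows $\pm e_j^\top$, entries $2y_j$ on the rows $\pm2e_j^\top$, and zeros elsewhere. Define the quadratic forms
\begin{align*}
\mathcal Q(y):=a_4\|y\|_2^2+\tfrac12\|P\bar h(y)\|_2^2+\tfrac\chi2\|\bar h(y)\|_2^2,\qquad
\mathcal E(x):=\sum_{\{i,j\}\in E}(x_i+x_j)^2,
\end{align*}
and let $\nu:=(a+\lambda)t^6$. If $\|x\|_2^2\le d\tau$, then $\bar h(x\circ x)=O^*(t^4)$ and $h=\bar h(x\circ x)+O^*(t^8)$. Eq.~\eqref{eq:exact} then gives
\begin{align*}
L(x)-L(0)=-\tau\|x\|_2^2+\mathcal Q(x\circ x)+\nu\mathcal E(x)+O^*(t^{12}).
\end{align*}
The form $\mathcal Q$ is invariant under permutations of the coordinates, and $\mathcal Q(y)\ge\|y\|_2^2$. So $\one_d$ is an eigenvector of its matrix, with an eigenvalue $a_0\in[1,n^{O(1)}]$. Put $y_0:=\tau/(2a_0)$ and $L_0:=L(0)-\mathcal Q(y_0\one_d)$. Completing the square, we obtain
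\begin{align}\label{eq:wells}
L(x)=L_0+\mathcal Q(x\circ x-y_0\one_d)+\nu\mathcal E(x)+O^*(t^{12})\qquad\text{for }\|x\|_2^2\le d\tau.
\end{align}
The quantities $y_0$, $L(0)-L_0$ and $\nu y_0$ are within factors $n^{O(1)}$ of $t^4$, $t^8$ and $t^{10}$ respectively.

{\bf Proof of Parts 2 and 3.} For $\sigma\in\{\pm1\}^d$, the number $\mathcal E(\sigma)$ is four times the number of uncut edges. Let $\sigma^*$ be a maximum cut, and suppose $L(\wt x)\le\min L+t^{11}$. Evaluating Eq.~\eqref{eq:wells} at $\sqrt{y_0}\,\sigma^*$ gives
\begin{align}\label{eq:upperwell}
L(\wt x)\le L_0+\nu y_0\mathcal E(\sigma^*)+O^*(t^{11})=L_0+O^*(t^{10})<L(0).
\end{align}
With Eq.~\eqref{eq:local}, this proves Part 2 and shows that Eq.~\eqref{eq:wells} applies to $\wt x$.

Since $\mathcal E\ge0$, we get $\|\wt x\circ\wt x-y_0\one_d\|_2^2=O^*(t^{10})$. Thus $\wt x_j^2=y_0(1+O^*(t))$ for every $j$. Writing $\sigma$ for the sign vector of $\wt x$, it follows that $\mathcal E(\wt x)=y_0(\mathcal E(\sigma)+O^*(t))$. Compare Eqs.~\eqref{eq:wells} and~\eqref{eq:upperwell}, drop $\mathcal Q\ge0$, and divide by $\nu y_0$. The result is
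\begin{align*}
\mathcal E(\sigma)\le\mathcal E(\sigma^*)+O^*(t)<\mathcal E(\sigma^*)+1,
\end{align*}
so $\sigma$ is a maximum cut.

Finally, $L$ is $n^{O(1)}$-Lipschitz on the unit ball. A point within $t^{12}$ of a minimizer therefore has loss at most $\min L+t^{11}$. Take $C':=12C_1$.
\end{proof}

\begin{remark}\label{rem:printed}
These instances have $w_i^2\ge250$. For large $C$ they satisfy every printed hypothesis of Theorem F.1 of \cite{gsy23}, with $R=4$, $l=1$ and $x_0=0$. The algorithm there moves by a matrix times the gradient. It cannot leave $x_0$, although $x^*\ne0$. So the constant $100$ in that statement must be replaced by a quantity that grows with $n$, as in the lemma used to prove it.
\end{remark}

\subsection{Minimizers with Large Logits}

\begin{lemma}\label{lem:indep}
Let $([d],E)$ be a graph with independence number $\iota$, where $d$ is sufficiently large. Let $n\ge d^{30}$ and $t:=n/d^3$. One can construct in time $\poly(n)$ a rational instance with $n$ rows, $\|b\|_2\le1$ and $w_i=n/(d^5\lceil\log_2n\rceil)$ for all $i$, such that
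\begin{align*}
2\min L=t^2\big(d-\iota+O(1/d)\big).
\end{align*}
\end{lemma}
\begin{proof}
For each vertex $j$, take the row $e_j^\top$ with target $d^{-3}$. For each edge $\{i,j\}$, take the two rows $\frac23(e_i\pm e_j)^\top$ with target $0$. This gives at most $d^2$ rows. The other rows and targets are zero.

{\bf Upper bound.} Let $I$ be a maximum independent set. For $j\in I$, choose $x_j>0$ with $f(x_j)=t$, so that $x_j\le\ln(2t)\le\ln n$. For $j\notin I$, set $x_j=0$. Every edge row then has $u$-value at most $(2t)^{2/3}$. Hence $|\alpha-n|\le2dt$ and $\alpha d^{-3}=t(1+O(d^{-2}))$.

The residual of vertex $j$ has absolute value $O(t/d^2)$ if $j\in I$, and $t(1+O(d^{-2}))$ otherwise. The remaining squared residuals total at most $d^2(2t)^{4/3}+n=O(t^2/d)$. Moreover $\|WAx\|_2^2\le\lambda d^2\ln^2n\le t^2/d^2$. Thus $2L(x)\le t^2(d-\iota+O(1/d))$.

{\bf Lower bound.} For any $x$, let $I:=\{j:f(x_j)>t^{0.9}\}$. Each $j\in I$ has $|x_j|>0.9\ln t$, and also $x_j>0$ if $f=\exp$. If $I$ contains an edge, one of the two rows of that edge has residual at least $t^{1.2}/2$. In that case $2L(x)\ge t^{2.4}/4>dt^2$.

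Otherwise $|I|\le\iota$. The zero rows give $\alpha\ge n-d^2$. So each vertex outside $I$ has residual of absolute value at least $(n-d^2)d^{-3}-t^{0.9}=t(1-O(d^{-2}))$. Hence $2L(x)\ge t^2(d-\iota-O(1/d))$.
\end{proof}

\section{Main Results}\label{app:main}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sorting and Fact~\ref{fac:sample} take time $O(\Tpre)$. The only failure event is that of Fact~\ref{fac:sample}. Since $U^2D_{\min}\ge1+n\|b\|_2^2$, Claim~\ref{cla:initial} gives $\|x^*\|_S^2\le4ND_{\min}$. Lemma~\ref{lem:shrink} with $\ell=0$ and $\bar x=x^*$ now yields
\begin{align*}
\sigma_{\min}(A)\|x_T-x^*\|_2\le D_{\min}^{-1/2}\|x_T-x^*\|_S\le4\sqrt N\,e^{-T/(256\kappa)}\le\sigma_{\min}(A)\,\epsilon.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\bf Correctness.} Condition on the success of Fact~\ref{fac:sample}, and consider a cube $\mathcal C$ containing $y^*$. We have $\psi\ge0$ on $\mathcal C$ and $\psi(y^*)\le L(0)$. By Lemma~\ref{lem:interp}, $\min_{\mathcal C}q$ lies in $[-1,L(0)+1]$. So $\min_{\mathcal C}q\le h\le\min_{\mathcal C}q+\epsilon'$, and the last box contains a point $y'$ with $q(y')\le q(y^*)+\epsilon'$. Then
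\begin{align*}
L(\wt x(\wh y))\le\psi(\wh y)+\epsilon'\le\psi(y')+2\epsilon'\le q(y')+3\epsilon'\le q(y^*)+4\epsilon'\le L(x^*)+5\epsilon',
\end{align*}
where the first step uses $L\le L_{\wh y}$ and Part 1 of Lemma~\ref{lem:interp}, the second uses Part 3 of Lemma~\ref{lem:holo}, and the third and fifth use Part 2 of Lemma~\ref{lem:interp}. The returned point is at least as good.

{\bf Running time.} The length of every loop is fixed in advance, also in cubes that miss $y^*$. Since $m\le45k$ and $\kappa\le e^{4\rho+4}$, there are $(2ke^\rho)^{O(k)}$ cubes. Each cube needs $(p+1)^m+1$ evaluations of $\wt x(\cdot)$, at cost $O(\kappa(p+\Lambda)\Tit)$ each. It also needs one interpolation and $O(m\Lambda)$ calls to Fact~\ref{fac:renegar}, with $2m+1$ inequalities of degree at most $mp$. Each of these costs $(2mp)^{O(m)}$. Substituting $p=O(k\log(k+1)+\Lambda)$ gives the stated bound.
\end{proof}

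\subsection{Thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Max-Cut is NP-hard, and under ETH it has no $2^{o(d)}$-time algorithm on $d$-vertex graphs (by \cite{ipz01} and the standard linear-size reduction from 3-SAT). Given a graph and a required lower bound $\lambda_0(n)$ on $\lambda$, apply Lemma~\ref{lem:maxcut} with the least $n\ge10^5d^2$ such that $n/(400d)\ge\lambda_0(n)$.

For $\lambda_0(n)=n^{1-\eta}$, this $n$ is polynomial in $d$. For $\lambda_0(n)=o(n/\log n)$ and any fixed $\beta>0$, the value $n=\lceil2^{\beta d}\rceil$ is admissible once $d$ is large. So the least admissible $n$ is $2^{o(d)}$, and a polynomial-time algorithm would find a maximum cut in time $2^{o(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
{\bf Proof of Part 1.} The loss is coercive, so a global minimizer $x^*$ exists. It satisfies $\lambda\|Ax^*\|_2^2\le2L(0)\le(2nR)^2$, which gives $\|Ax^*\|_\infty\le\frac14\ln n$. For this value of $\rho$ we have $N=n^{3/2}$. Since $\sqrt n/\ln^2n\ge e^2/16$, we get $\lambda\ge29R^2N$. Hence $w$ is $\rho$-harmonic, and $\kappa\le1+2R^2N/\lambda\le2$.

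{\bf Proof of Part 2.} Apply Lemma~\ref{lem:indep} with $n=d^{C}$ for an integer $C\ge\max\{30,11/\eta\}$. For large $d$ we have $\lambda\ge n^{2-\eta}$, and the value of $\min L$ up to additive error $1$ determines the independence number.
\end{proof}

\subsection{Comparison with the Earlier Weight Condition}

\begin{claim}\label{cla:source}
Let $x^*$ be a global minimizer, and let $R_0:=\max\{\|u\|_2,\|v\|_2,\|c\|_2,\|b\|_2,1\}$, evaluated at $z^*=Ax^*$. If $\lambda\ge10R_0^4$, then $\|z^*\|_2\le0.2/R_0$ and $w$ is $0.2$-harmonic. Moreover,
\begin{align*}
R_0\ge\max\{0.8\sqrt n,\ 0.8n\|b\|_2-1.3\sqrt n\}.
\end{align*}
\end{claim}
\begin{proof}
Eq.~\eqref{eq:g} gives $\|g\|_\infty\le2R_0^2$. By Eq.~\eqref{eq:grad} and $\langle\nabla L(x^*),x^*\rangle=0$,
\begin{align*}
\lambda\|z^*\|_2^2\le\|Wz^*\|_2^2=-\langle z^*,v\circ g\rangle\le2R_0^3\|z^*\|_2.
\end{align*}
So $\|z^*\|_2\le0.2/R_0$, and $e^{-0.2}\le u_i\le e^{0.2}$ for all $i$. The lower bounds on $R_0$ follow from $R_0\ge\|u\|_2$ and $R_0\ge\|c\|_2\ge\alpha\|b\|_2-\|u\|_2$.

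Finally, $\lambda\ge10\max\{1,e^{-0.8}n^2\}\ge6e^{0.4}n$, because $6e^{0.4}<8.96$ and $20e^{-0.8}>8.98$.
\end{proof}

\end{document}
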